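\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{result}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem*{definition*}{Definition}
\theoremstyle{definition}
\newtheorem*{example*}{Example}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\omax}{\omega_{\max}}
\newcommand{\ind}{\mathbf{1}}

\title{Performative Omniprediction without Indistinguishability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction that triggers an intervention can change the outcome being predicted. Kim and Perdomo proved that, even then, one small circuit can supply competitive decisions for every loss in a large class, however complicated the true outcome law may be. Their proof first constructs a predictor that satisfies two outcome indistinguishability conditions.

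We give a direct proof, based on one inequality about points in the unit cube. Whenever a hypothesis beats the predictor's decision rule, a perceptron step makes the hypothesis's decision look better and the predictor's own decision look worse. This brings the predictor closer to the truth, so it cannot happen often. The final predictor need not satisfy either indistinguishability condition. The same inequality also yields Kim and Perdomo's learning and universal adaptability theorems.
\end{abstract}

\section{Introduction}

A hospital that predicts readmissions does so in order to choose follow-up care, and the care it chooses affects who is readmitted. Its objective may also be unsettled. One department wants fewer readmissions, another wants lower costs, and a third wants reliable forecasts. Ideally, all three could work from the same model.

Kim and Perdomo \cite{KP23} call such a model a \emph{performative omnipredictor}. Their main theorem says that one always exists, with complexity governed by the objectives and the competing policies alone. To prove it, they build a model that estimates the risk of every competing policy accurately, and also the risk of the policies it recommends itself.

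Good decisions require less than accurate risk estimates. In this paper we correct the model only when its decisions are beaten, and we find that the proof shrinks to a few lines.

\subsection{The Outcome Performative Setting}

An individual $x$ is drawn from a distribution $\cD$ on a discrete set $\cX$ and receives a decision $a\in[k]=\{1,\dots,k\}$. The outcome $y\in\{0,1\}$ then equals $1$ with probability $p^*(x)_a$. The function $p^*:\cX\to[0,1]^k$, called \emph{Nature}, is arbitrary.

A \emph{loss} is a function $\ell:\cX\times[k]\times\{0,1\}\to[0,1]$. When the outcome probabilities at $x$ are $q\in[0,1]^k$, decision $a$ has expected loss
\[
\ell_x(a,q)=(1-q_a)\,\ell(x,a,0)+q_a\,\ell(x,a,1).
\]
The \emph{risk} of a decision rule $g:\cX\to[k]$ is its expected loss on the outcomes it brings about,
\[
R_\ell(g)=\E_{x\sim\cD}\big[\ell_x(g(x),p^*(x))\big].
\]

\paragraph{Performative Omniprediction.}
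A \emph{predictor} is a function $p:\cX\to[0,1]^k$. A decision-maker with loss $\ell$ who trusts $p$ plays the \emph{best response} $f_{\ell,p}(x)$, the first $a\in[k]$ that minimizes $\ell_x(a,p(x))$.\footnote{The circuit in \cite{KP23} likewise picks a minimizer by scanning the decisions. Section~\ref{sec:oi} shows how to make the guarantee hold for every choice of minimizer.}

\begin{definition*}[Performative Omnipredictor \cite{KP23}]
Let $\cL$ be a class of losses and $\cH$ a class of decision rules, called hypotheses. We call $p$ an $(\cL,\cH,\eps)$-performative omnipredictor over $\cD$ when
\[
\gap_p(\ell,h):=R_\ell(f_{\ell,p})-R_\ell(h)\le\eps
\qquad\text{for all }\ell\in\cL,\ h\in\cH .
\]
\end{definition*}

\subsection{Our Contributions}

We give new proofs of the three theorems announced in \cite{KP23}, and keep their numbering.

\paragraph{Small Omnipredictors Exist.}
The first is the main theorem. It places no restriction on Nature, and the losses may depend on $x$ and conflict with one another.

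\begin{result}\label{thm:main}
If every member of $\cL$ and $\cH$ has a circuit of size $s$, then for all $\cD$, $p^*$ and $\eps\in(0,1]$, some $(\cL,\cH,\eps)$-performative omnipredictor has a circuit of size $\poly(s,k)/\eps^2$.
\end{result}

\paragraph{They Can Be Learned from Randomized Trials.}
A \emph{trial sample} is a triple $(x,a,y)$ in which $x\sim\cD$, the decision $a$ is uniform and independent of $x$, and $y$ is drawn from Nature.

\begin{result}[Informal]\label{thm:learn}
Given a cost-sensitive learner for $\cH$, an $(\cL,\cH,\eps)$-performative omnipredictor can be learned in polynomial time. The algorithm uses $\poly(1/\eps,k,\log|\cH|,\log|\cL|)$ trial samples and $O(|\cL|\,k/\eps^2)$ calls to the learner.
\end{result}

\paragraph{They Can Withstand Shifts in the Population.}
Let $\cW$ be a class of weights $\omega:\cX\to[0,\omax]$ with $\E_{\cD}[\omega]=1$. Each defines a distribution $\cD_\omega(x)=\omega(x)\cD(x)$.

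\begin{result}\label{thm:ua}
If every member of $\cL$, $\cH$ and $\cW$ has a circuit of size $s$, then a single predictor of size $\poly(s,k)\cdot\omax/\eps^2$ is an $(\cL,\cH,\eps)$-performative omnipredictor over all $\cD_\omega$ with $\omega\in\cW$.
\end{result}

The bound in \cite{KP23} has $\omax^2$ in place of $\omax$. The saving comes only from the estimate $\E[\omega^2]\le\omax$.

\subsection{Our Techniques: A Perceptron for Each Individual}

A small instance shows why accurate risk estimates are unnecessary.

\begin{example*}
Take one individual, $k\ge2$ decisions, the single loss $\ell(x,a,y)=y$, and all $k$ hypotheses. Let $p^*=(1,\dots,1,0)$, so that only the last decision works. The predictor $(\frac12,\dots,\frac12)$ recommends decision $1$ and is beaten by decision $k$. Nudge these two coordinates apart:
\[
p=\big(\tfrac12+\tfrac\eps2,\ \tfrac12,\ \dots,\ \tfrac12,\ \tfrac12-\tfrac\eps2\big).
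\]
The best response is now optimal, although $p$ misjudges the risk of every decision by at least $(1-\eps)/2$. For small $\eps$, the algorithm of \cite{KP23} makes $\Omega(k/\eps)$ updates here, because it moves every coordinate to within $\eps$ of Nature in steps of $\eps$.
\end{example*}

Our whole construction is to repeat this nudge. Suppose that $h$ beats $f_{\ell,p}$. The predictor weakly prefers $f_{\ell,p}(x)$ to $h(x)$ at every $x$, while Nature prefers $h(x)$ on average. These preferences are affine in the outcome probabilities. So the defeat itself supplies a hyperplane separating $p$ from $p^*$, and we step along its normal.

The original proof has more stages. It defines two kinds of outcome indistinguishability (OI), and shows that together they imply omniprediction \cite[Theorem~2.7]{KP23}. It enforces them by boosting, with two audits that each look for errors of either sign \cite[Proposition~4.1]{KP23}. It then bounds the circuit by an induction with a case for each audit \cite[Theorem~4.2]{KP23}. We keep its squared-distance potential and its representation of predictors as vectors. We dispense with both OI conditions, the theorem that combines them, the two audits, the signs and the cases. There is one kind of update, and the stopping rule is the definition of an omnipredictor.

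\subsection{Related Work and Discussion}

\paragraph{Performativity and Omniprediction.}
Performative prediction is due to \cite{PZMH20}, and omniprediction to \cite{GKRSW22}. The proof in \cite{KP23} adapts the Loss OI method of \cite{GHKRW23}, which builds on \cite{DKRRY21}. It is the simplest earlier proof of Theorem~\ref{thm:main} that we know. Recent general constructions, which pursue better sample or oracle complexity, still pass through indistinguishability \cite{OKK25,FP26,NR26,ROK26}.

\paragraph{Direct Constructions.}
Indistinguishability has been avoided for particular supervised problems. Gibbs and Tibshirani \cite{GT25} treat binary proper losses by decomposing them into threshold losses. Bateni et al.\ \cite{BHHJT26} treat matching losses with linear comparators, using a one-sided condition derived from least squares. Both arguments use structure that the losses in Theorem~\ref{thm:main} need not have.

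\paragraph{Squared-Error Potentials.}
Bounding the number of corrections by a fall in squared error is standard in work on regularity and multicalibration \cite{TTV09,HKRR18}. B{\l}asiok et al.\ \cite{BGHKN23} replace the iteration by size-penalized regression. Their conclusion is multicalibration, from which omniprediction must still be deduced.

\paragraph{Perceptrons and Inverse Optimization.}
Our update is a classical one. The structured perceptron \cite{Col02} steps along the difference between its own choice and a better choice. So do the preference perceptron \cite{SJ12} and the online inverse optimization method of \cite{BPS17}. Lemma~\ref{lem:step} is the one-step estimate behind these methods, in the form used for projected gradient descent \cite{Zin03}. What we add is the observation that this estimate alone proves Theorem~\ref{thm:main}. We run one perceptron per individual, with $p^*(x)$ as its hidden objective and any hypothesis that beats the predictor as the common teacher.

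\subsection*{Organization}
Section~\ref{sec:omni} contains the entire proof of Theorem~\ref{thm:main}. Sections~\ref{sec:ua} and~\ref{sec:learn} prove Theorems~\ref{thm:ua} and~\ref{thm:learn}. Section~\ref{sec:oi} relates our guarantee to the original one.

\subsection*{Notation Overview}
Norms are Euclidean, $e_a$ is the $a$th unit vector, and $\clip$ truncates each coordinate to $[0,1]$. Circuits are Boolean with fan-in two, their size includes inputs and outputs, and numbers are written in binary fixed point. Thus, for circuits of size $s$, individuals have at most $s$ bits and output values are multiples of $2^{-s}$. We take $\eps\le1$ to be a power of two, since rounding it down costs only a constant factor.

\section{Performative Omniprediction}\label{sec:omni}

We analyze one step at one individual, and then average.

\subsection{The Perceptron Step}

\begin{definition}[Perceptron Step]
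Fix $x$, $\ell$ and $q\in[0,1]^k$, and let $a$ minimize $\ell_x(\cdot,q)$. Write $d_j=\ell(x,j,1)-\ell(x,j,0)$. The step of size $\eta\ge0$ toward a decision $b$ replaces $q$ by
\[
q'=\clip(q+\eta v),\qquad\text{where } v=d_ae_a-d_be_b .
\]
\end{definition}

\begin{lemma}\label{lem:step}
For every $q^*\in[0,1]^k$,
\[
\|q-q^*\|^2-\|q'-q^*\|^2\ \ge\ 2\eta\,\big(\ell_x(a,q^*)-\ell_x(b,q^*)\big)-2\eta^2 .
\]
\end{lemma}

\begin{proof}
The function $\ell_x(a,\cdot)-\ell_x(b,\cdot)$ is affine with gradient $v$, and it is at most $0$ at $q$. Its value at $q^*$ is therefore at most $\langle v,q^*-q\rangle$. Clipping moves no coordinate away from $q^*$, so
\[
\|q'-q^*\|^2\le\|q+\eta v-q^*\|^2=\|q-q^*\|^2-2\eta\langle v,q^*-q\rangle+\eta^2\|v\|^2 .
\]
Finally, $\|v\|^2\le2$ because $|d_a|,|d_b|\le1$.
\end{proof}

\subsection{Omniprediction via Perceptron Steps}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
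Start from $p\equiv(\frac12,\dots,\frac12)$, put $\eta=\eps/2$, and run the following loop.
\begin{center}
\fbox{\parbox{0.85\textwidth}{While some $(\ell,h)\in\cL\times\cH$ has $\gap_p(\ell,h)>\eps$: at every $x$, replace $p(x)$ by its step of size $\eta$ toward $h(x)$, for the loss $\ell$.}}
\end{center}
The potential $\Phi(p)=\E_{x\sim\cD}\|p(x)-p^*(x)\|^2$ is nonnegative and starts at $k/4$ or less. Averaging Lemma~\ref{lem:step} over $x$ shows that an update from $p$ to $p'$ satisfies
\begin{equation}\label{eq:drop}
\Phi(p)-\Phi(p')\ \ge\ 2\eta\,\gap_p(\ell,h)-2\eta^2 .
\end{equation}
The right side exceeds $\eps^2/2$. Hence the loop ends after at most $k/(2\eps^2)$ updates, and then $p$ is an omnipredictor by definition.

An update computes $p'(x)$ from $x$ and $p(x)$ with one copy of $h$, $2k$ copies of $\ell$, and $O(k)$ arithmetic operations, comparisons and selections. Chaining the updates gives a circuit of size $\poly(s,k)/\eps^2$, subject only to the following check on word length.

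\emph{Word length.}\footnote{Word length is not tracked in \cite{KP23}. A reader who charges unit cost for arithmetic can skip this paragraph.} The coordinates of $p(x)$ remain multiples of $\eta2^{-s}$, so all arithmetic is exact on $O(s+\log(1/\eps))$ bits. This is $O(s)$ if $\eps\ge2^{-s}$. If $\eps<2^{-s}$, use instead a table of $p^*$ rounded to within $\eps/2$, which has size $O(k2^s\log(2/\eps))=O(k/\eps^2)$. The rounding changes each expected loss by at most $\eps/2$, so best responses to the table are $\eps$-optimal at every $x$.
\end{proof}

\section{Universal Adaptability}\label{sec:ua}

Lemma~\ref{lem:step} holds separately at each $x$, so the step size may vary with $x$. This is all we need to handle a reweighted population.

\begin{proof}[Proof of Theorem~\ref{thm:ua}]
The weights have mean $1$ and at most $s$ bits. At the cost of a factor of two, we may therefore assume that $\omax$ is a power of two in $[1,2^s]$. Put $\eta=\eps/(2\omax)$ and start from the same constant predictor.

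While some $(\ell,h)$ has a gap $\gamma>\eps$ over some $\cD_\omega$, take a step of size $\eta\,\omega(x)$ toward $h(x)$ at every $x$. Averaging Lemma~\ref{lem:step} over $x\sim\cD$ gives
\[
\Phi(p)-\Phi(p')\ \ge\ 2\eta\gamma-2\eta^2\E_{\cD}[\omega^2]\ >\ 2\eta\eps-2\eta^2\omax\ =\ \frac{\eps^2}{2\omax}.
\]
So the loop ends after at most $k\omax/(2\eps^2)$ updates, with an omnipredictor over every $\cD_\omega$.

Each update now also contains a copy of $\omega$. Coordinates remain multiples of $\eta2^{-2s}$, so words have $O(s)$ bits when $\eps\ge2^{-s}$. For smaller $\eps$, the table from Section~\ref{sec:omni} works over every distribution.
\end{proof}

\section{Learning Performative Omnipredictors}\label{sec:learn}

The update never consults Nature. Data are needed only to find a hypothesis that beats the current decision rule. In this section $\cL$ and $\cH$ are finite.

\subsection{Finding a Better Hypothesis}

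We use the oracle of \cite[Definition~4.6]{KP23}, with its failure probability made explicit.

\begin{definition}[Cost-Sensitive Learner]
A cost-sensitive learner receives $m(\rho,\beta)$ independent samples $(x,c)$ from a distribution on $\cX\times[-1,1]^k$ and outputs some $h'\in\cH$. Whenever $\min_{h\in\cH}\E[c_{h(x)}]\le-\rho$, its output satisfies $\E[c_{h'(x)}]\le-\rho/2$ with probability at least $1-\beta$.
\end{definition}

Like \cite{KP23}, we form costs by inverse propensity weighting. Given $p$ and $\ell$, turn a trial sample $(x,a,y)$ into $(x,c)$ by setting
\[
c_j=\ell(x,a,y)\,\big(\ind\{a=j\}-\ind\{a=f_{\ell,p}(x)\}\big)\in[-1,1].
\]
Since $a$ is uniform, $\E[\ell(x,a,y)\ind\{a=g(x)\}]=R_\ell(g)/k$ for any rule $g$. Hence
\begin{equation}\label{eq:cost}
\E[c_{h(x)}]=-\gap_p(\ell,h)/k\qquad\text{for every }h .
\end{equation}

\subsection{End-to-End Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
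Fix a failure probability $\delta$, and set
\[
T=\frac{8k}{\eps^2}+1,\qquad \beta=\frac{\delta}{2T|\cL|},\qquad
m=m(\eps/k,\beta),\qquad n=\Big\lceil\frac{128k^2}{\eps^2}\ln\frac2\beta\Big\rceil .
\]
Start from $p\equiv(\frac12,\dots,\frac12)$. In each of at most $T$ rounds, draw two fresh batches of $m$ and $n$ trial samples, shared by all losses, and proceed as follows.
\begin{enumerate}
\item For each $\ell\in\cL$, run the learner on the costs from the first batch to obtain $h_\ell$.
\item Estimate $\gap_p(\ell,h_\ell)$ by the mean of $-k\,c_{h_\ell(x)}$ over the second batch.
\item If some estimate is at least $3\eps/8$, update $p$ with that pair $(\ell,h_\ell)$ and $\eta=\eps/8$. Otherwise, output $p$.
\end{enumerate}
Condition on the earlier rounds. Each call to the learner fails with probability at most $\beta$. Given the first batch, each estimate is a mean of independent variables in $[-k,k]$, unbiased by \eqref{eq:cost}. By Hoeffding's inequality, it errs by more than $\eps/8$ with probability at most $2\exp(-n\eps^2/(128k^2))\le\beta$. With probability at least $1-\delta$, then, none of these failures occurs in any round. Assume this.

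Every update has a true gap of at least $\eps/4$, so by \eqref{eq:drop} it lowers $\Phi$ by at least $\eps^2/32$. There are thus at most $T-1$ updates, and the algorithm outputs some $p$. Suppose that $\gap_p(\ell,h)>\eps$ for some pair. By \eqref{eq:cost}, the last round's $h_\ell$ would have a gap of at least $\eps/2$, and hence an estimate of at least $3\eps/8$. This contradicts termination, so $p$ is an omnipredictor.

The algorithm uses at most $T(m+n)$ samples and $T|\cL|$ calls, and its output is a chain of fewer than $T$ updates. As in \cite[Corollary~4.8]{KP23}, suppose that hypotheses and losses can be evaluated in time $\poly(\log|\cH|)$ and $\poly(\log|\cL|)$, and that the learner's time and sample size are $\poly(\log|\cH|,1/\rho,\log(1/\beta))$. Then the number of samples is $\poly(1/\eps,k,\log|\cH|,\log|\cL|,\log(1/\delta))$, and the running time is $|\cL|$ times such a polynomial.
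\end{proof}

\section{Connections to the Original Guarantee}\label{sec:oi}

Nothing in this section is used in the proofs above.

\paragraph{On Indistinguishability.}
Fix $\ell$, and let $\mathrm{err}(g)=R_\ell(g)-\E[\ell_x(g(x),p(x))]$ be the predictor's error in estimating the risk of $g$. The two conditions of \cite{KP23} are $|\mathrm{err}(h)|\le\eps$ and $|\mathrm{err}(f_{\ell,p})|\le\eps$. Our direction $v$ is the difference of their two update directions, and
\[
\E\,\langle v(x),\,p^*(x)-p(x)\rangle=\mathrm{err}(f_{\ell,p})-\mathrm{err}(h).
\]
An error common to both rules cancels, and the perceptron has no need to repair it.

The case $k=1$ shows what this saves. There is nothing to decide, and our loop makes no update. Yet for losses $y\cdot t(x)$, the first condition requires $|\E[t(x)(p^*(x)-p(x))]|\le\eps$ for a whole class of tests $t$. That is the conclusion of the regularity lemma of \cite{TTV09}, which the original argument therefore proves along the way. In return, the original predictor estimates risks as well as recommending decisions. Ours need not, as the example in the introduction shows.

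\paragraph{On Ties.}
Theorem~\ref{thm:main} can be made to hold however the decision-maker breaks ties. The table already has this property, so consider the loop. There, all predicted losses are multiples of $u=\eta2^{-2s}$. Obtain $\hat q$ from $q=p(x)$ by shifting coordinate $a$ by $\tau_a=u2^{-(s+1)a}$, upward if $q_a\le\frac12$ and downward otherwise. Since $\tau_a\le u/4$, every minimizer for $\hat q$ is a minimizer for $q$.

If $a<b$ are both minimizers for $\hat q$, it follows that $|d_a|\tau_a=|d_b|\tau_b$. A nonzero $d_a$ would give $|d_a|\tau_a\ge2^{-s}\tau_a>\tau_b$. So $d_a=d_b=0$, and the two decisions have the same true loss. Now run the loop with $f_{\ell,p}(x)$ taken to be the first minimizer for $\hat q$, which Lemma~\ref{lem:step} permits, and output the shifted predictor. All its best responses have the same risk as $f_{\ell,p}$, and words grow only to $O(ks)$ bits.

\end{document}
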